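# A Short Proof of Linear Convergence for the Quantized Error Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sethares and Johnson showed that bounded, persistently exciting regressors drive the parameter error of the Quantized Error (QE) algorithm linearly into a ball. This note gives a shorter proof, in which the updates of one excitation window are projected onto the direction of the error at the end of that window. The resulting inequality is linear in the updates and bounds the norm itself, so no quadratic Lyapunov function or convex error surface is needed. The quantizer need only be bounded and, outside a bounded interval, keep the sign of its argument and stay away from zero. Dead zones require no separate treatment, and every positive stepsize is allowed, with an explicit radius that grows with the stepsize. The proof is compared with the earlier ones in terms of ingredients, rates, and radii.**

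## I. INTRODUCTION

Quantizing one factor of the Least Mean Squares (LMS) update can turn its multiplications into shifts. Sethares and Johnson [1] asked what this economy costs in stability. Their Theorem 4, the principal result proved in [1], says that quantizing the error requires no more excitation than LMS does. That theorem is the subject of this note.

To fix notation, let $X_k\in\mathbb R^n$ be the regressor, $\theta^*$ the desired parameter, and $\hat\theta_k$ its estimate. The parameter error and the prediction error are

$$z_k=\theta^*-\hat\theta_k,\qquad e_k=X_k^Tz_k. \tag{1.1}$$

With stepsize $\mu>0$, LMS gives $z_{k+1}=z_k-\mu X_ke_k$. The QE algorithm passes the prediction error through a quantizer $Q$,

$$z_{k+1}=z_k-\mu X_kQ(e_k), \tag{1.2}$$

and the Quantized Regressor (QReg) algorithm applies $Q$ to each entry of the regressor,

$$z_{k+1}=\bigl(I-\mu Q(X_k)X_k^T\bigr)z_k. \tag{1.3}$$

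For QE, we assume that there are constants $M\ge q>0$ and $d\ge0$ such that

$$|Q(e)|\le M\ \text{ for all } e,\qquad \operatorname{sgn}(e)\,Q(e)\ge q\ \text{ for } |e|>d. \tag{1.4}$$

The quantizers of [1] are bounded, nondecreasing, and sign preserving, so they satisfy (1.4) as soon as they have a positive level and a negative level. This proviso is tacit in [1] and cannot be dropped: if $Q$ vanishes on a half line, then with $n=1$ and $X_k\equiv1$ there are arbitrarily large errors that never move. Quantizers with no dead zone correspond to $d=0$.

Section II reviews the earlier arguments and describes the new one. Section III states the theorem, and Section IV examines its constants. The proofs, which use no result of [1], are in the Appendix.

## II. COMPARISON: SQUARED NORM AND FINAL DIRECTION

The proof in [1] follows the squared Euclidean norm $V_k=\|z_k\|^2$. It expands $V_{k+1}-V_k$, sums over a window of $t$ steps, and replaces each $z_i$ by the initial value $z_k$, which produces a double sum of cross terms. Excitation bounds the first order term, and a small stepsize controls the rest. The outcome is a decrease in $V_k$, which must still be converted to a decrease in the norm. Dead zones are treated in outline, with the details left to another reference.

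The shortest earlier route that we know comes from optimization. For nondecreasing $Q$, the function $J(e)=\int_0^eQ(s)\,ds$ is convex, and a window of (1.2) is one cycle of an incremental subgradient method. The cycle inequality of Nedić and Bertsekas [2, Lemma 2.1] then reads

$$V_{k+t}\le V_k-2\mu\sum_{i=k}^{k+t-1}J(X_i^Tz_k)+(\mu tMB)^2, \tag{2.1}$$

where $B$ bounds $\|X_i\|$. A linear lower bound on $J$, the excitation condition, and a square root complete the argument. But (2.1) itself is proved by expanding squares, applying the subgradient inequality, and summing the drift terms, so it packages most of the calculation in [1]. Recent work on a fixed convex objective with a sharp minimum [3] also starts from the squared distance.

Can the squares be avoided? Draw the line from the origin through the point where the window *ends*, and watch the shadow of the error on that line. At the start, the shadow is no longer than the error. At the end, the two coincide. So the norm loses at least as much as the shadow does. In symbols, if $v=z_{k+t}/\|z_{k+t}\|$, then

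$$\|z_k\|-\|z_{k+t}\|\ \ge\ v^T(z_k-z_{k+t})\ =\ \mu\sum_{i=k}^{k+t-1}(X_i^Tv)\,Q(e_i). \tag{2.2}$$

The initial direction would give an inequality pointing the wrong way. With the final direction there is no remainder, and only signs are left to check. If $X_i^Tv$ is small, so is its term. Otherwise, provided the window ends far from the origin, $e_i$ has the same sign as $X_i^Tv$ and lies outside the dead zone.

Several ingredients are borrowed. The bound on the motion within a window, and the passage from a sum of squares to a sum of absolute values, are used in [1]. That the direction of a distant state fixes its sign against all but nearly orthogonal data is familiar from the perceptron boundedness theorem [4]. Pairing a recursion with its newest iterate is a standard device for implicit difference schemes. The contribution here is the use of (2.2) over a whole window in place of the Lyapunov calculation, which we have not seen done for this theorem.

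## III. COMPARISON: STABILITY UNDER PERSISTENT EXCITATION

Call the regressors bounded and persistently exciting (PE) if there are $B,\alpha>0$ and a positive integer $t$ such that

$$\|X_k\|\le B,\qquad \frac1t\sum_{i=k}^{k+t-1}X_iX_i^T\ge\alpha I\qquad\text{for every }k. \tag{3.1}$$

The PE condition for LMS assumed in [1] implies (3.1). As in [1], the algorithm is *linearly convergent to a $\delta$ ball*, with window $t$ and rate $w>0$, if

$$\|z_{k+t}\|\le\|z_k\|-w\qquad\text{whenever }\|z_k\|>\delta. \tag{3.2}$$

Thus "linear" refers to a fixed decrement, not a fixed ratio.

*Theorem 1:* Let the QE algorithm (1.2) satisfy (1.4) and (3.1). Fix $0<\varepsilon<q\sqrt{\alpha/t}\,/(2M)$, and for any stepsize $\mu>0$ put

$$w=\mu\bigl(q\sqrt{\alpha t}-2tM\varepsilon\bigr)>0,\qquad r=\frac{d+\mu tMB^2}{\varepsilon}. \tag{3.3}$$

Then, for every initial error and every $k$,

$$\|z_{k+t}\|\le\max\bigl\{\|z_k\|-w,\ r\bigr\}. \tag{3.4}$$

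In particular, (3.2) holds for every $\delta\ge r+w$.

*Proof:* Given in the Appendix. △△△

This contains Theorem 4 of [1]. Indeed, $r+w$ increases with $\mu$, so for any $\mu^*>0$ its value at $\mu^*$ is a radius $\delta$ that serves all $\mu\in(0,\mu^*)$. When $d=0$, the sum $r+w$ is proportional to $\mu$, so one may instead prescribe any $\delta>0$ and then choose $\mu^*$.

Iterating (3.4) gives

$$\|z_{k+mt}\|\le\max\bigl\{\|z_k\|-mw,\ r\bigr\},\qquad m=0,1,2,\dots \tag{3.5}$$

Thus the error, sampled once per window, enters the ball of radius $r$ in finite time and stays there.

QReg requires a different excitation condition. The corresponding result is Theorem 3 of [1], whose proof is referred there to [5]. We include it to complete the comparison. The proof given is the standard perturbation argument for periodic systems, and no novelty is claimed for it.

*Theorem 2:* Let $X_k$ be $t$-periodic, and put $A=\frac1t\sum_{i=0}^{t-1}Q(X_i)X_i^T$. If every eigenvalue of $A$ has positive real part, then (1.3) is exponentially stable for all sufficiently small $\mu>0$. If some eigenvalue has negative real part, then (1.3) is unstable for all sufficiently small $\mu>0$.

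*Proof:* Given in the Appendix. △△△

## IV. COMPARISON: RATES AND RADII

Does the shorter proof lose accuracy? With $d=0$ and $\varepsilon$ at half its upper limit, (3.3) becomes

$$w=\tfrac12\mu q\sqrt{\alpha t},\qquad r=\frac{4\mu M^2B^2t^{3/2}}{q\sqrt\alpha}. \tag{4.1}$$

Up to numerical factors, these are the rate and radius implicit in [1, (A.9)] when the cross terms there are bounded by a multiple of $t^2B^2$. At the price of a larger ball, a smaller $\varepsilon$ brings $w$ arbitrarily close to $\mu q\sqrt{\alpha t}$, the leading constant of that estimate.

Excitation enters the proof of (3.4) only through the bound $\sum_i|X_i^Tv|\ge\sqrt{\alpha t}$ for unit vectors $v$. Any other positive uniform lower bound can be used instead, with $\varepsilon$ small enough that $w>0$. Such bounds add when windows are joined, which removes the loss of $\sqrt2$ observed in [1, Section V] when the window is doubled.

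Two refinements are not needed for Theorem 1. The first recovers the bound between sampling times that is asserted within the proof in [1]. The second identifies the cost of a dead zone.

*Theorem 3:* In the setting of Theorem 1, suppose also that $eQ(e)\ge0$ for all $e$.

a) If $\delta\ge r+w$ and $\|z_k\|\le\delta$, then $\|z_j\|\le\delta+\mu MB$ for all $j\ge k$.

b) For every $\delta>d/\sqrt\alpha$ there is a $\mu^*>0$ such that (3.2) holds, with rate $\mu q\sqrt\alpha/2$, for all $\mu\in(0,\mu^*)$.

*Proof:* Given in the Appendix. △△△

The threshold in b) cannot be lowered in general. If $n=1$, $X_k\equiv\sqrt\alpha$, and $Q$ vanishes on $[-d,d]$, then every error with $|z|\le d/\sqrt\alpha$ is stationary.

## V. CONCLUSION: THE PROOFS SIDE BY SIDE

Under (1.4) and (3.1), linear convergence of QE follows from one projection and a check of signs. The table lists what each of the three arguments requires.

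| | Extended Lyapunov [1] | Subgradient route via [2] | Final direction |
|---|---|---|---|
| Quantity estimated | squared norm | squared norm | norm |
| Second order terms to collect | yes | yes, in proving (2.1) | none |
| Convex error function | not used | needed | not used |
| Conversion to a norm decrease | further step | further step | none |
| Dead zone | separate case | through a bound on $J$ | same argument |
| Remaining in the ball, once per window | further step | further step | part of (3.4) |

Two questions are not settled here.

1) For a fixed stepsize, what is the smallest radius valid for all regressors satisfying (3.1)? The analogous question for a fixed convex objective with a sharp minimum is answered in [3].

2) Does the final direction also shorten the analysis when the regressor and the error are both quantized?

## APPENDIX

*Proof of Theorem 1:* Let $R=\|z_{k+t}\|$. If $R\le r$, then (3.4) holds. Otherwise write $z_{k+t}=Rv$, and put $a_i=X_i^Tv$ for $k\le i<k+t$. Summing (1.2) and projecting onto the unit vector $v$ gives

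$$\|z_k\|\ \ge\ v^Tz_k\ =\ R+\mu\sum_i a_iQ(e_i). \tag{A.1}$$

Each update has length at most $\mu MB$, so

$$|e_i-Ra_i|=|X_i^T(z_i-z_{k+t})|\le\mu tMB^2. \tag{A.2}$$

If $|a_i|\ge\varepsilon$, then $\operatorname{sgn}(a_i)\,e_i\ge R\varepsilon-\mu tMB^2>d$, and hence $a_iQ(e_i)\ge q|a_i|$. If $|a_i|<\varepsilon$, then $a_iQ(e_i)\ge-M\varepsilon\ge q|a_i|-2M\varepsilon$. By (3.1), $\sum_i|a_i|\ge(\sum_ia_i^2)^{1/2}\ge\sqrt{\alpha t}$. Thus (A.1) yields

$$\|z_k\|\ge R+\mu\bigl(q\sqrt{\alpha t}-2tM\varepsilon\bigr)=R+w,$$

which proves (3.4). When $\|z_k\|>r+w$, the maximum in (3.4) is its first entry, which gives (3.2). △△△

*Proof of Theorem 2:* The transition matrix of (1.3) over one period has the form $\Phi=I-\mu tA(\mu)$, where $A(\mu)$ is a matrix polynomial with $A(0)=A$. Its eigenvalues are $1-\mu t\lambda$, with $\lambda$ an eigenvalue of $A(\mu)$, and

$$|1-\mu t\lambda|^2=1-\mu t\bigl(2\operatorname{Re}\lambda-\mu t|\lambda|^2\bigr). \tag{A.3}$$

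As $\mu\to0$, the eigenvalues of $A(\mu)$ tend to those of $A$. For small $\mu$, the spectral radius of $\Phi$ is therefore below one in the first case and above one in the second. In the first case $\|\Phi^m\|$ decays geometrically, and an incomplete period contributes only a bounded factor. In the second case $\|\Phi^m\|$ grows geometrically, so some solution is unbounded. △△△

*Proof of Theorem 3:* a) Put $h=\mu MB$. Since $\varepsilon\le\sqrt\alpha\le B$, we have $\delta\ge r\ge th$. By (3.5), $\|z_{k+mt}\|\le\delta$ for all $m\ge0$. At each step,

$$\|z_{i+1}\|^2\le\|z_i\|^2-2\mu e_iQ(e_i)+h^2\le\|z_i\|^2+h^2.$$

Hence $\|z_j\|^2\le\delta^2+th^2\le(\delta+h)^2$ for all $j\ge k$.

b) Fix $s$ with $d/\sqrt\alpha<s<\delta$, and write $\rho=\mu tMB^2$. Choose $\mu^*$ so that $\mu<\mu^*$ implies

$$\mu q\sqrt\alpha/2\le\delta-s,\qquad \rho<s\sqrt\alpha-d,\qquad tM\rho/s\le q\sqrt\alpha/2. \tag{A.4}$$

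Let $\|z_k\|>\delta$ and $R=\|z_{k+t}\|$. If $R\le s$, the first inequality in (A.4) gives the required decrease.

If $R>s$, define $v$ and $a_i$ as before. Both (A.1) and (A.2) hold, since they need only $R>0$. By (3.1), some $|a_j|\ge\sqrt\alpha$. For this index, $\operatorname{sgn}(a_j)\,e_j\ge s\sqrt\alpha-\rho>d$, so $a_jQ(e_j)\ge q\sqrt\alpha$. Any other term can be negative only if $a_ie_i\le0$. In that case (A.2) forces $|a_i|\le\rho/s$, and the term is at least $-M\rho/s$. The sum in (A.1) is therefore at least $q\sqrt\alpha-tM\rho/s\ge q\sqrt\alpha/2$. △△△
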